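# Atomic Norm Recovery of Sparse Bandlimited Signals from Point Samples: A Sharp Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many point samples atomic norm minimization needs in the Paley–Wiener space. The Nyquist spacing is one, the samples are non-adaptive, and the atomic norm is the unweighted one generated by all sinc kernels on the real line. From noiseless data, $n$ optimally placed samples recover a single kernel on a set of positions of measure $(1+o(1))\,n^2/\pi^2$. Recovering all $\Delta$-separated sums of kernels in an interval of length $L$ takes on the order of $L/\sqrt\Delta$ samples, provided that $\Delta$ lies between an absolute constant and $L$. The lower bound holds already for sums of at most two kernels. Robust recovery is much more expensive: for a contractive sampling operator, noise amplification at most $\kappa\ge2$ requires at least a constant multiple of $L/\log^2\kappa$ samples, even for a single kernel.

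## 1 Introduction

Bodmann, Flinth and Kutyniok [1] model a sparse analog signal as a short linear combination of kernel functions in a reproducing kernel Hilbert space, and recover it by minimizing an atomic norm. Their first application concerns the bandlimited signals

$$f=\sum_{k=1}^s c_kK_{x_k},\qquad K_x(z)=\frac{\sin\pi(z-x)}{\pi(z-x)}. \tag{1}$$

For spikes $x_k$ that lie in an interval of length $L$ and are at least $\Delta$ apart, they work with $O(L/\Delta)$ local averages of $\hat f$. The measurements that such a space supplies by definition, however, are point evaluations. We ask how far the same recovery program can go when only these are available.

Very few samples determine the signal. The difference of two signals (1) has at most $2s$ terms. If it vanishes at $2s$ integers, the invertibility of Cauchy matrices shows that its terms with non-integer $x_k$ vanish. Another $2s$ samples in $\frac12+\mathbb Z$ remove the remaining terms. Hence $4s$ samples identify $f$, wherever its spikes are.

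The convex program behaves differently, because it favors atoms close to the samples. From one sample at $y$, for instance, it always returns $f(y)K_y$. The problem is to find out how far from the samples it can be made to place an atom.

### 1.1 Desiderata for Sampling Sets

We consider three requirements on a finite set $Y\subset\mathbb R$, which is chosen before the signal.

- **(D1)** *Unknown location.* Every single spike in $[0,L]$ is recovered.
- **(D2)** *Separated spikes.* Every signal (1) with $\Delta$-separated spikes in $[0,L]$ is recovered, for any $s$ and any complex amplitudes.
- **(D3)** *Robustness.* The error is at most $\kappa$ times the noise level.

### 1.2 Related Work

The closest recovery results are due to Bernstein and Fernandez-Granda [3], with a two-dimensional version in [4]. For Gaussian and Ricker kernels, [3] proves that total variation minimization recovers separated spikes when two samples lie near each of them. It also shows that a single pair of distant samples can fail. If the spike locations are unknown, this proximity hypothesis requires on the order of $L$ samples for (D1) or (D2). Proximity can be avoided for positive Gaussian spikes by reweighting the norm [5], or by algebraic reconstruction [6]. Both approaches change the recovery method. The converse result [7] concerns the separation needed with Fourier measurements.

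The scale $n^2$ is familiar from approximation theory. It governs polynomials bounded on a grid [8, 9] and the reconstruction of polynomials from Fourier coefficients [10]. It also governs endpoint and extrapolation bounds for exponential sums with $n$ arbitrary frequencies [11, 12]. Our dual certificates are Fourier transforms of such sums restricted to the band. Those bounds do not say where a certificate can attain its maximum, which is what recovery depends on.

We borrow several techniques. Certificates are obtained by interpolating values and derivatives, as in Candès and Fernandez-Granda [2]. Majorants whose Riesz mass has bounded density come from the theory of Beurling–Malliavin multipliers [13] and from Rakhmanov's work [9]. Lemma 5 adapts the classical proof of Bernstein-type inequalities by interpolation formulas with positive weights; see [14] for background.

### 1.3 Our Contribution

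Let $N(L)$ and $N(L,\Delta)$ be the smallest numbers of noiseless samples that satisfy (D1) and (D2). Theorems 1 and 2 show that

$$N(L)=(\pi+o(1))\sqrt L\quad(L\to\infty),\qquad N(L,\Delta)\asymp\frac{L}{\sqrt\Delta}\quad(\Delta_0\le\Delta\le L),$$

where $\Delta_0$ is an absolute constant. The second quantity is the geometric mean of the Nyquist count $L$ and the count $L/\Delta$ used in [1]. Thus the sinc kernel does not require sample proximity, and the sampling rate can tend to zero as $\Delta$ grows. On the other hand, no choice of samples reaches the order $L/\Delta$. To our knowledge, both the upper and the lower bounds are new.

Our constructions use tight bursts of samples. Some clustering is necessary, since sets with mutual distances at least one need $L/2$ samples for (D1) (Proposition 1). The savings also conflict with (D3). For a contractive sampling operator, undersampling by a large factor $L/n$ forces $\kappa\ge\exp(c\sqrt{L/n})$ (Theorem 3).

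All lower bounds concern the atomic norm of [1], whose atoms are the unweighted kernels $K_x$ with $x\in\mathbb R$. We make no claim about programs that reweight the atoms or confine them to a window.

### 1.4 Outline

Section 2 fixes the setting. Section 3 constructs the sampling sets. Section 4 proves the lower bounds and the main theorems.

## 2 Bandlimited Functions and Atomic Norms

### 2.1 The Paley–Wiener Space Revisited

Let $PW$ be the space of $L^2$ functions with spectrum in $[-\frac12,\frac12]$. Its unit-norm kernel functions are the $K_x$. Following [1], we write $K*\mu=\int K_x\,d\mu(x)$ and

$$\|f\|_A=\inf\{\|\mu\|_{TV}:\ f=K*\mu\},$$

where $\mu$ ranges over the complex measures on $\mathbb R$. A finite infimum is attained [1, Lemma 1]. Since $\hat f=\hat\mu$ on the band, we have $\|f\|_2\le\|\hat f\|_\infty\le\|f\|_A$. In particular, $\|K_x\|_A=1$.

**Definition 1.** A finite set $Y\subset\mathbb R$ *recovers* $f$ if $f$ is the unique solution of

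$$\min\|g\|_A\quad\text{subject to}\quad g(y)=f(y),\ y\in Y. \tag{$\mathcal P_Y$}$$

Enlarging $Y$ preserves recovery. Throughout, $n=\#Y$ and $V_Y=\operatorname{span}\{K_y:y\in Y\}$. We write $|E|$ for Lebesgue measure. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

### 2.2 Dual Certificates

We use the following standard facts.

**Lemma 1.** Let $f$ be given by (1), with distinct $x_k$.

(i) The optimal value of $(\mathcal P_Y)$ is $\max\{|\sum_kc_kF(x_k)|:F\in V_Y,\ \|F\|_\infty\le1\}$.

(ii) Suppose that for all unimodular $u_1,\dots,u_s$ there is an $F\in V_Y$ with $F(x_k)=u_k$ and $|F|<1$ elsewhere on $\mathbb R$. Then $Y$ recovers $f$.

*Proof.* The function $K*\mu$ is feasible exactly when $\int F\,d\mu=\sum c_kF(x_k)$ for all $F\in V_Y\subset C_0(\mathbb R)$. So (i) follows from the Hahn–Banach and Riesz theorems.

For (ii), choose $u_k$ with $u_kc_k=|c_k|$. The corresponding $F$ forces any feasible $\mu$ with $\|\mu\|_{TV}\le\sum|c_k|$ to be supported on the $x_k$. Unimodular vectors span $\mathbb C^s$, so feasibility then gives $\mu=\sum c_k\delta_{x_k}$. ∎

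We first dispose of sets that never sample faster than the Nyquist rate.

**Proposition 1.** Suppose that distinct points of $Y$ are at least one apart and that $\operatorname{dist}(x,Y)\ge1$. Then $f=K_x$ is not a solution of $(\mathcal P_Y)$. Consequently, such a set satisfies (D1) only if $n\ge L/2$.

*Proof.* Take $x=0$, and let $k_y$ be $y$ rounded towards zero. These are distinct nonzero integers. Expand

$$R(z)=\frac1z\prod_{y\in Y}\frac{1-z/y}{1-z/k_y}=\frac1z-\sum_{y\in Y}\frac{t_y}{z-k_y}.$$

At $z=k_y$, the factors belonging to other samples are positive, and $1-k_y/y\ge0$. Hence $t_y\ge0$. Letting $z\to\infty$ gives $\sum t_y=1-\prod k_y/y<1$. The function

$$\pi^{-1}\sin(\pi z)R(z)=K_0(z)-\sum_y(-1)^{k_y}t_yK_{k_y}(z)$$

vanishes on $Y$. The last sum is therefore feasible and has atomic norm less than one. ∎

## 3 Sparse Recovery from Bursts of Samples

A *burst of size $m$* is a set $Y_m=\{0,\eta,\dots,(m-1)\eta\}$ with $0<\eta<1/m$. We will show that $V_{Y_m}$ contains functions that peak at a distance of order $m^2$ from the burst. Their spectrum is concentrated near the edge of the band, so we demodulate and rescale:

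$$\ell=\frac{m^2}{2\pi},\qquad F^\flat(X)=e^{-i\pi\ell X}F(\ell X).$$

### 3.1 The Span of a Burst

For $r\in\{1,2\}$, let $\mathcal A_r$ consist of the functions $\Phi(X)=a(1/X)$, with $\Phi(0)=0$, where

$$a(w)=\int b(s)e^{isw}\,ds,\qquad b\in C_c^\infty(0,1),$$

and $a$ vanishes to order at least $r$ at $0$. These functions are smooth. We equip $\mathcal A_r$ with the norm

$$\|\Phi\|_{(r)}=\max_{0\le j\le2}\ \sup_{X\in\mathbb R}\,(1+|X|)^r|\Phi^{(j)}(X)|.$$

**Lemma 2.** Let $\mathcal K\subset\mathcal A_r$ be compact and let $\delta>0$. For every sufficiently large $m$ there is a burst $Y_m$ such that each $\Phi\in\mathcal K$ satisfies $\|F^\flat-\Phi\|_{(r)}<\delta$ for some $F\in V_{Y_m}$.

*Proof.* By passing to a finite net, it suffices to approximate one $\Phi$, for all large $m$ and then all sufficiently small $\eta$. Since $a(0)=0$, we have $b=b_1'$ with $b_1\in C_c^\infty(0,1)$. With the Bessel function $J_0$, define the entire functions

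$$\psi(t)=\int b_1(s)J_0(2\sqrt{st})\,ds,\qquad \Psi(v)=\psi(v^2/4)=\frac1\pi\int_{\mathbb R^2}b_1(|\omega|^2)e^{iv\omega_1}\,d\omega.$$

Thus $\Psi$ is an even Schwartz function with angular frequencies in $(-1,1)$, and $\psi$ and its derivatives decay rapidly on $[0,\infty)$. The Laplace transform of $J_0(2\sqrt{st})$ is $\zeta^{-1}e^{-s/\zeta}$. Integrating against $b_1$ and letting $\zeta\to iX$ gives

$$\int_0^\infty\psi(t)e^{-iXt}\,dt=\frac1{iX}\int b_1(s)e^{is/X}\,ds=\Phi(X). \tag{2}$$

By Poisson summation,

$$\sum_{k\in\mathbb Z}\Psi(m(\theta+2\pi k))=q_m(\cos\theta)$$

for a polynomial $q_m$ of degree less than $m$. Put $\psi_m(t)=q_m(1-2t/m^2)$ on $[0,m^2]$, which corresponds to $t=m^2\sin^2(\theta/2)$. We claim that

$$\max_{0\le j\le2}\ \sup_{0\le t\le m^2}(1+t)^4|(\psi_m-\psi)^{(j)}(t)|\to0. \tag{3}$$

Let $\chi$ be an even smooth cutoff, equal to one near $0$ and supported in $(-\pi/2,\pi/2)$. The difference $q_m(\cos\theta)-\chi(\theta)\Psi(m\theta)$ extends from $[-\pi,\pi]$ to an even smooth periodic function. This function and all its derivatives are $O(m^{-p})$ for every $p$. Expand it in cosines, and use the bounds $k^2$ and $k^4$ for the first two derivatives of the $k$-th Chebyshev polynomial. It follows that the difference is also $O(m^{-p})$ in $C^2$ as a function of $t$.

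The remaining term is $\chi(\theta)\psi(\tau_m(t))$, where $\tau_m(t)=m^2\arcsin^2(\sqrt t/m)\ge t$. The first two derivatives of $\tau_m$ are uniformly bounded on $[0,m^2/2]$, and $\tau_m(t)\to t$ in $C^2$ on bounded intervals. The rapid decay of $\psi$ now gives (3).

If $r=2$, then $\psi(0)=-\int sb(s)\,ds=0$, so $q_m(\pm1)=O(m^{-p})$. In this case we subtract an affine function to arrange $q_m(\pm1)=0$. This preserves (3).

Now set

$$F_m(x)=m^2\int_{-1/2}^{1/2}q_m(2\xi)e^{2\pi ix\xi}\,d\xi,\qquad\text{so that}\qquad F_m^\flat(X)=\int_0^{m^2}\psi_m(t)e^{-iXt}\,dt.$$

Extend $\psi_m$ and $\psi|_{[0,\infty)}$ by zero. For $j\le2$, the function $t^j(\psi_m-\psi)$ tends to zero in $L^1$, and its $r$-th distributional derivative tends to zero in total variation. By (2), $\|F_m^\flat-\Phi\|_{(r)}\to0$.

Finally, fix $m$ and replace the argument $2\xi$ of $q_m$ by

$$u_\eta(\xi)=\frac{\cos\pi\eta-e^{-2\pi i\eta\xi}}{i\sin\pi\eta}.$$

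The resulting function $F$ lies in $V_{Y_m}$. We have $u_\eta(\pm\frac12)=\pm1$, and $u_\eta\to2\xi$ in $C^2$ as $\eta\to0$. The same integration by parts gives $\|F^\flat-F_m^\flat\|_{(r)}\to0$. ∎

### 3.2 Recovery Guarantees

**Proposition 2.** (i) Let $J\subset\{0<|X|<1/\pi\}$ be compact. For every large $m$, some burst $Y_m$ recovers all multiples of $K_x$ with $x\in\ell J$.

(ii) There is an absolute constant $\Lambda$ such that, for every large $m$, some burst $Y_m$ has the following property. Suppose that the spikes of (1) are $\Lambda\ell$-separated, and that for each $k$ the set $Y$ contains a translate $b_k+Y_m$ with $x_k-b_k\in[\ell/10,\ell/8]$. Then $Y$ recovers $f$.

*Proof.* In case (i) take $r=1$ and $b_1=0$. In case (ii) take $r=2$ and $J=[1/10,1/8]$. In both cases $r\pi|X_0|<1$ for $X_0\in J$. Let $\varrho$ be the Fourier transform of an even smooth probability density with sufficiently small support. For $X_0\in J$ and $w_0=1/X_0$, put

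$$a(w)=e^{i(w-w_0)/2}\sin^r\!\Big(\frac{\pi X_0w}{2}\Big)\varrho(w-w_0),\qquad\tilde a(w)=(w-w_0)a(w).$$

The angular frequencies of these functions lie in $(0,1)$. They therefore define $\Phi,\tilde\Phi\in\mathcal A_r$, which depend continuously on $X_0$. We have $\Phi(X_0)=1$, $\tilde\Phi(X_0)=0$ and $\tilde\Phi'(X_0)=-X_0^{-2}$. Since $|\varrho|<1$ away from $0$ and $\varrho''(0)<0$,

$$|\Phi(X)|\le1-c\min(1,|X-X_0|^2). \tag{4}$$

Here and in the rest of the proof, constants depend only on $J$.

Let $X_k=x_k/\ell$. Take $X_0=(x_k-b_k)/\ell$ and translate by $b_k/\ell$ to obtain $\Phi_k$ and $\tilde\Phi_k$. Lemma 2 provides correspondingly translated $\delta$-approximations $\Phi_k^*$ and $\tilde\Phi_k^*$ of the form $F^\flat$ with $F\in V_Y$. Given unimodular $u_k$, we look for

$$\Xi=\sum_k\big((u_k+\alpha_k)\Phi_k^*+\beta_k\tilde\Phi_k^*\big)\quad\text{with}\quad\Xi(X_k)=u_k,\quad\Xi'(X_k)=u_k\Phi_k'(X_k).$$

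Put $\delta'=\delta$ in case (i) and $\delta'=\delta+\Lambda^{-2}$ in case (ii). In the latter case the quadratic decay makes the contributions of the other spikes summable, uniformly in $s$. The linear system for $(\alpha,\beta)$ has right-hand side $O(\delta')$. In the $\ell^\infty$ operator norm, its matrix is within $O(\delta')$ of the block diagonal matrix with the uniformly invertible blocks

$$\begin{pmatrix}1&0\\ \Phi_k'(X_k)&\tilde\Phi_k'(X_k)\end{pmatrix}.$$

For small $\delta'$, there is thus a solution with $\alpha_k,\beta_k=O(\delta')$.

On the interval where $X_k$ is a nearest spike, $\Xi-u_k\Phi_k$ is $O(\delta')$ in $C^2$ and has a double zero at $X_k$. By (4), on this interval

$$|\Xi(X)|\le1-(c-C\delta')\min(1,|X-X_k|^2).$$

Fix $\delta$ small and $\Lambda$ large. Undoing the demodulation changes only phases, so Lemma 1(ii) applies. ∎

## 4 Limits of Atomic Norm Minimization

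Every $F=\sum c_yK_y\in V_Y$ can be written as

$$F(z)=e^{i\pi z}R^+(z)+e^{-i\pi z}R^-(z),\qquad R^\pm(z)=\pm\frac1{2\pi i}\sum_{y\in Y}\frac{c_ye^{\mp i\pi y}}{z-y}.$$

On a grid $x+\mathbb Z$, it is described by a single rational function:

$$R_x=e^{i\pi x}R^++e^{-i\pi x}R^-,\qquad R_x(x+k)=(-1)^kF(x+k)\quad(k\in\mathbb Z,\ x+k\notin Y). \tag{5}$$

We first bound these rational functions in the complex plane, and then deduce that they vary slowly on most of the line. We write $P_h(t)=h/(\pi(t^2+h^2))$, and $P[\phi]$ denotes the Poisson extension of $\phi$ to both half-planes.

### 4.1 Majorants for Certificates

Let $\mathfrak g$ be the Green function of $\mathbb C\setminus[-1,1]$ with pole at infinity, extended by zero. Set $G_0(z)=\int_0^1\mathfrak g(r/z)\,dr$. Then $G_0\ge0$, and $G_0=0$ on $\mathbb R\setminus(-1,1)$. Since $\int_{-r}^r\operatorname{arcosh}(r/|t|)\,dt=\pi r$, we have $\int_{\mathbb R}G_0=\pi/2$.

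The representation of $\mathfrak g$ by the arcsine measure gives

$$\mathfrak g(r/z)+\log|z|=\int_{|t|>r}\log|z-t|\,\frac{r\,dt}{\pi|t|\sqrt{t^2-r^2}}.$$

Integrating in $r$, we obtain $G_0(z)+\log|z|=\int\log|z-t|\,\sigma_0(t)\,dt$, where

$$\sigma_0(t)=\frac1\pi\Big(1-\sqrt{(1-t^{-2})_+}\Big)\le\frac1\pi\min(1,t^{-2}). \tag{6}$$

In particular, $G_0=P[G_0]$. Given *widths* $h_y>0$ for $y\in Y$, define

$$G(z)=\sum_yG_0\Big(\frac{z-y}{h_y}\Big),\qquad\sigma(t)=\sum_y\frac1{h_y}\sigma_0\Big(\frac{t-y}{h_y}\Big),\qquad E=\bigcup_y(y-h_y,y+h_y).$$

**Lemma 3.** For each $\alpha\in(0,1)$ there is a constant $B_\alpha\ge1$, independent of $Y$ and of the widths, with the following property. If $\sigma\le\alpha$, $F\in V_Y$ and $\|F\|_\infty\le1$, then

$$|R^+|+|R^-|\le B_\alpha e^G\quad\text{on }\mathbb C\setminus Y.$$

*Proof.* Since $|R^+|+|R^-|=\sup_{x\notin Y+\mathbb Z}|R_x|$, it suffices to bound such an $R_x$. Write $R_x=p/Q$ with $Q(z)=\prod(z-y)$ and $\deg p<n$. The function

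$$U(z)=G(z)+\log|Q(z)|=\int\log|z-t|\,\sigma(t)\,dt$$

is continuous and subharmonic, and it is harmonic off $\mathbb R$. As $G\ge0$, the function $|p|e^{-U}$ tends to zero at infinity. By (5), it is at most one on $x+\mathbb Z$. By the maximum principle, its maximum $B$ is attained at a real point, which we translate to $0$. We must bound $B$.

Fix an integer $r$ with $(2r)!/(2r)^{2r}<e^{-2\alpha r}$, which is possible by Stirling's formula. Let $u$ be the harmonic extension of $U$ from $|z|=r$ to the disc. Then $U\le u$ and

$$u(0)-U(0)=\int_{-r}^r\log\frac r{|t|}\,\sigma(t)\,dt\le2\alpha r.$$

With a harmonic conjugate $\tilde u$, put $q=pe^{-u-i\tilde u}/B$. This function is holomorphic and bounded by one in the disc. It satisfies $|q(0)|\ge e^{-2\alpha r}$, and $|q|\le1/B$ on the grid.

Suppose that $B$ could be arbitrarily large. Montel's theorem would then give a function $q_\infty$, bounded by one, that vanishes on a translate of $\mathbb Z$ in the disc and has $|q_\infty(0)|\ge e^{-2\alpha r}$. The $j$-th nearest grid point has modulus at most $j/2$. Jensen's inequality gives $|q_\infty(0)|\le\prod_{j=1}^{2r-1}j/(2r)$, contradicting the choice of $r$. ∎

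Suitable widths can be chosen for any set of samples.

**Lemma 4.** There are widths for which $\sigma\le1/2$ and $|E|\le Cn$.

*Proof.* Let $\tau=1/136$. Let $h$ run downwards through the powers of two, starting from a value with $n/(\pi h)\le\tau$. At level $h$ put

$$W_h(t)=\sum_yP_{\max(h,h_y)}(t-y),$$

where the maximum means $h$ if $h_y$ has not yet been assigned. Assign $h_y=h$ to every unassigned $y$ with $W_h(y)>\tau$. The process terminates because $P_h(0)\to\infty$. For each $y$ we then have $W_{h_y}(y)>\tau$, and $W_h(y)\le\tau$ for all dyadic $h>h_y$. Let $W(t)=\sum P_{h_y}(t-y)$.

Given $t$, let $h$ be the smallest power of two with $h\ge\max(h_y,|t-y|)$ for some $y$. Termwise comparison gives $W_{2h}(t)\le2W_{2h}(y)\le2\tau$. By minimality, every $y'\in Y$ has $\max(h_{y'},|t-y'|)>h/2$. Another termwise comparison gives $W(t)\le17W_{2h}(t)$. By (6), $\sigma\le2W\le68\tau=1/2$.

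Since $P_{\max(a,b)}\le2P_{a+b}$, we have $(P_{h_y}*W)(y)>\tau/2$. The nontangential maximal function of $P[W]$ therefore exceeds $\tau/2$ on $E$. Its weak type $(1,1)$ inequality [15, Chapter I] gives $|E|\le C\|W\|_1=Cn$. ∎

### 4.2 A Bernstein-Type Inequality

For an open set $\Omega\subset\mathbb R$, let $\mathcal C_\Omega$ be the set of nonreal $z$ with $|\operatorname{Re}z-t|\le|\operatorname{Im}z|$ for some real $t\notin\Omega$. If $\Omega$ is bounded, this is the nonreal part of the exterior of the squares whose diagonals are the components of $\Omega$.

**Lemma 5.** Let $\Omega$ be a finite union of bounded open intervals with $0\notin\overline\Omega$. Let $\phi\ge0$ be integrable and vanish off $\Omega$. Put $\Gamma=\frac1\pi\int\phi(t)\,dt/|t|$, and suppose that $0<\delta<\pi/2-\Gamma$.

Let $T$ be holomorphic off $\overline\Omega$ and vanish at infinity. If $|T|\le1$ on $\mathbb R\setminus\overline\Omega$ and $|T|\le Be^{P[\phi]}$ on $\mathcal C_\Omega$, then

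$$|T(0)|\le\sin(\Gamma+\delta)+C_\delta B\int_\Omega\frac{dt}{|t|}.$$

*Proof.* Put $d\gamma=\phi(t)\,dt/(\pi|t|)$ and

$$\Theta(z)=\int\frac t{t-z}\,d\gamma(t),\qquad\text{so that}\quad\Theta(0)=\Gamma,\quad\Theta(\infty)=0.$$

Up to sign, $\operatorname{Im}\Theta$ is the difference of the contributions of the two half-lines to $P[\phi]$. On the half-line opposite to $\operatorname{Re}z$ we have $|\operatorname{Im}z|/|t-z|^2\le1/(2|t|)$, so this half-line contributes at most $\Gamma/2$. Hence

$$|\operatorname{Im}\Theta|\ge P[\phi]-\Gamma. \tag{7}$$

Let $\lambda\in\mathbb R\setminus[0,\Gamma]$. We claim that all solutions of $\Theta(t)=\lambda$ outside $\overline\Omega$ are real, that they have $t\Theta'(t)>0$, and that

$$\sum_{\Theta(t)=\lambda}\frac1{t\Theta'(t)}\le\frac1{\lambda-\Gamma}-\frac1\lambda. \tag{8}$$

If $\lambda>\Gamma$, then

$$\frac{\Theta(z)-\lambda}z=\int\frac{d\gamma(t)}{t-z}-\frac{\lambda-\Gamma}z$$

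maps the upper half-plane into itself. So the solutions are real, and $z/(\lambda-\Theta(z))$ also maps the upper half-plane into itself. Its Nevanlinna representation has linear coefficient $1/\lambda$ and a mass $t/\Theta'(t)$ at each solution. Its derivative at $0$ is $1/(\lambda-\Gamma)$, which gives (8).

If $\lambda<0$, then

$$z(\Theta(z)-\lambda)=\int\Big(\frac{t^2}{t-z}-t\Big)d\gamma(t)-\lambda z$$

maps the upper half-plane into itself. The representing measure of its negative reciprocal has total mass $-1/\lambda$. It has mass $1/(\Gamma-\lambda)$ at $0$ and mass $1/(t\Theta'(t))$ at each solution. This proves the claim.

Choose an even smooth probability density $\beta$ supported in $[-\delta,\delta]$, and set

$$S(\zeta)=\int\frac{\beta(\theta)\,d\theta}{\cos(\zeta-\theta)}.$$

This function is holomorphic off the slits $\lambda_k+[-\delta,\delta]$, where $\lambda_k=\pi/2+k\pi$. By the Plemelj formula, its jump at $\lambda_k+\theta$ has modulus $2\pi\beta(\theta)$. Cauchy integrals of smooth compactly supported densities are bounded, so $|S(\zeta)|\le C_\delta e^{-|\operatorname{Im}\zeta|}$.

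By the claim, $T\cdot(S\circ\Theta)$ is holomorphic off $\mathbb R$. It is also holomorphic near $0$ and $\infty$. By (7), it is bounded by $C_\delta B$ on $\mathcal C_\Omega$. Apply Cauchy's formula to the upper and lower halves of this region. The boundary consists of the two sides of $\mathbb R\setminus\Omega$ and the sides of the squares, and we obtain

$$|T(0)|\,S(\Gamma)\le\sum_k\int_{\mathbb R\setminus\overline\Omega}\beta(\Theta(t)-\lambda_k)\,\frac{dt}{|t|}+C_\delta B\int_\Omega\frac{dt}{|t|}.$$

Substitute $\theta=\Theta(t)-\lambda_k$. By (8) and the partial fraction expansion of the tangent, the sum is at most

$$\int\beta(\theta)\big(\tan(\Gamma-\theta)+\tan\theta\big)\,d\theta=\int\beta(\theta)\tan(\Gamma-\theta)\,d\theta\le\sin(\Gamma+\delta)\,S(\Gamma).$$

Since $S(\Gamma)\ge1$, the lemma follows. ∎

A change of variable turns this into a comparison of two points.

**Lemma 6.** There is an absolute constant $c_0>0$ with the following property. Let $E$ be as in Lemma 4, and let $\phi\ge0$ be integrable and vanish off $E$. Suppose that $F\in V_Y$ satisfies $|R_x|\le B_{1/2}e^\phi$ on $\mathbb R\setminus Y$. If $k\ge1$ is an integer and

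$$\Gamma_k(x):=\int_E\frac{k\,(1+\phi(t))}{|t-x|\,|t-x-k|}\,dt\le c_0,$$

then $|F(x)-(-1)^kF(x+k)|\le1/2$.

*Proof.* Finiteness of the integral implies $x,x+k\notin\overline E$. Write $B=B_{1/2}$, and regard $T=(R_x-R_x(x+k))/(2B)$ as a function of $\zeta=(z-x)/(z-x-k)$. Transport $\phi$ and $E$ to this variable.

The function $T$ is rational, has real poles and vanishes at infinity. On the real line $|T|\le e^\phi$, so $|T|\le e^{P[\phi]}$ off it. Moreover, $|d\zeta/\zeta|=k\,dt/(|t-x||t-x-k|)$. Lemma 5 with $\delta=1/(8B)$ gives $|T(0)|\le c_0+\delta+C_\delta c_0$. For small $c_0$ this is at most $1/(4B)$. Now use (5). ∎

### 4.3 Main Results

**Theorem 1.** Uniformly over all sets $Y$ of $n$ points,

$$\big|\{x:\ f=K_x\text{ is a solution of }(\mathcal P_Y)\}\big|\le(1+o(1))\frac{n^2}{\pi^2}\qquad(n\to\infty).$$

Conversely, there are sets of $n$ points that recover all multiples of $K_x$ for every $x$ in an interval of length $(1-o(1))n^2/\pi^2$. Hence $N(L)=(\pi+o(1))\sqrt L$.

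*Proof.* We begin with the construction. Fix a small $\gamma>0$. By Proposition 2(i), a burst of large size $m$ recovers the spikes with $\gamma\ell\le|x|\le(1/\pi-\gamma)\ell$. By part (ii), a translated burst of size $\lceil9\sqrt\gamma\,m\rceil$ recovers those with $|x|\le\gamma\ell$. Together they cover an interval of length $(1-\pi\gamma)m^2/\pi^2$. Since $\gamma$ is arbitrary, the second assertion follows.

For the first assertion, fix $\alpha\in(\frac12,1)$. Constants and error terms may now depend on $\alpha$, but not on $Y$.

*Step 1: Choice of widths.* Let $d=n^{3/2}$. Call $y$ *crowded* if $[y-d,y+d]$ contains more than $n^{0.9}$ samples. A disjoint family of such intervals has at most $n^{0.1}$ members. The open $d$-neighborhood of the crowded points therefore has measure at most $6n^{1.6}$. Let $I_j$ be its components, and let $n_j$ be the number of crowded points in $I_j$. Set

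$$h_y=\frac{n_j}{\pi\alpha}\quad\text{for crowded }y\in I_j,\qquad h_y=n^{0.95}\quad\text{otherwise}.$$

We estimate $\sigma(t)$ by (6). The crowded samples within $d/2$ of $t$ lie in a single $I_j$ and contribute at most $\alpha$. At most $n^{0.9}$ uncrowded samples lie within that distance, and they contribute $o(1)$. All other samples contribute $O(n^2/d^2)$. Thus $\sigma\le(1+\alpha)/2$ for large $n$, and Lemma 3 applies with $B=B_{(1+\alpha)/2}$.

Let $\Omega$ be the union of the $I_j$ and of the intervals $(y-n^{0.98},y+n^{0.98})$ for uncrowded $y$. It contains $E$, has at most $n$ components, and has measure $O(n^{1.98})$. For real $t\notin\Omega$,

$$\int\frac{G(v)}{(v-t)^2}\,dv\le C\frac{n^2}{d^2}+C\frac{n^{1.95}}{n^{1.96}}\le Cn^{-0.01}.$$

If $z$ lies in the cone at $t$, or in the disc $|z-t|\le n^{0.01}$, then $|z-v|\ge|t-v|/2$ for all $v\in E$. As $G=P[G]$, for all such $z$ we have

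$$G(z)\le Cn^{-0.01}|\operatorname{Im}z|. \tag{9}$$

*Step 2: A bound for certificates.* Let $F\in V_Y$ with $\|F\|_\infty\le1$, and let $t\notin\Omega$ be real. By (9), Lemma 3 and Cauchy's estimate, $R^\pm$ vary by $O(n^{-0.01})$ on $[t,t+1]$. For some $t'$ in this interval, $e^{i\pi t'}R^+(t)$ and $e^{-i\pi t'}R^-(t)$ have the same argument. Since $|F(t')|\le1$, we obtain

$$|R^+(t)|+|R^-(t)|\le1+o(1). \tag{10}$$

In the upper half-plane, $|e^{i\pi z}F(z)|\le1$ by the Phragmén–Lindelöf principle. The identity $R^-=e^{i\pi z}F-e^{2\pi iz}R^+$ and (9) therefore give $|R^-|\le1+B$ on the upper half of $\mathcal C_\Omega$. In the same way, $|R^+|\le1+B$ on the lower half.

Fix a real $x\notin\overline\Omega$ and define

$$\chi(z)=\frac1{2\pi}\int\frac{G(t)}{t-z}\,dt,\qquad T=\omega_+R^+e^{i\chi}+\omega_-R^-e^{-i\chi}.$$

Here $\omega_\pm$ are unimodular constants with $T(x)=|R^+(x)|+|R^-(x)|$. We have $\operatorname{Im}\chi=G/2$ in the upper half-plane and $\operatorname{Im}\chi=-G/2$ in the lower one. Hence $|T|\le(2B+1)e^{G/2}$ on $\mathcal C_\Omega$. By (10), $|T|\le1+o(1)$ on $\mathbb R\setminus\overline\Omega$.

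Apply Lemma 5, centered at $x$, with $\phi=G/2$ and $\delta=\pi(1-\alpha)/4$. Provided that $\Gamma(x)+\delta<\pi/2$, it gives

$$|F(x)|\le(1+o(1))\sin(\Gamma(x)+\delta)+C\int_\Omega\frac{dt}{|t-x|},\qquad\Gamma(x)=\frac1{2\pi}\int\frac{G(t)}{|t-x|}\,dt. \tag{11}$$

*Step 3: The exceptional set.* On $\mathbb R$, let $e$ be the sum of $\mathbf 1_\Omega$ and the uncrowded terms of $G$. Then $\|e\|_1=O(n^{1.98})$. If $\operatorname{dist}(x,\Omega)\ge1$, then

$$\int\frac{e(t)}{|t-x|}\,dt\le\frac{\|e\|_1}{n^2}+\int_{1\le|t-x|\le n^2}\frac{e(t)}{|t-x|}\,dt.$$

The last term has integral $4\|e\|_1\log n$ with respect to $x$. By Markov's inequality, the left-hand side is $O(n^{-0.01})$ outside a set of measure $o(n^2)$.

The crowded terms belonging to $I_j$ are supported in $I_j$ and have integral $n_j^2/(2\alpha)$. For every $j$, remove the points within distance $d_j=n_jn/(2\pi^2\alpha^2)$ of $I_j$. This removes measure at most $n^2/(\pi\alpha)^2+o(n^2)$. For the remaining $x$,

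$$\Gamma(x)\le\sum_j\frac{n_j^2}{4\pi\alpha d_j}+o(1)\le\frac{\pi\alpha}2+o(1).$$

Now (11) gives $|F(x)|\le\sin(\pi(1+\alpha)/4)+o(1)<1$, uniformly in $F$. By Lemma 1(i), $K_x$ is not a solution. Letting $\alpha\to1$ completes the proof. ∎

For separated signals, the obstruction is a pair of spikes whose relative sign conflicts with the oscillation $e^{\pm i\pi x}$.

**Theorem 2.** There are absolute constants $c,C,\Delta_0>0$ such that

$$c\,\frac L{\sqrt\Delta}\le N(L,\Delta)\le C\,\frac L{\sqrt\Delta}\qquad\text{for }\Delta_0\le\Delta\le L.$$

The lower bound holds even if only signals with at most two spikes must be recovered. Moreover, for every $Y$ and every integer $D\ge1$, the signal

$$f=K_x-(-1)^DK_{x+D}$$

fails to solve $(\mathcal P_Y)$ for all $x$ outside a set of measure at most $Cn\sqrt D$.

*Proof.* For the upper bound, take $m=\lfloor\sqrt{2\pi\Delta/\Lambda}\rfloor$. This is large enough for Proposition 2(ii) if $\Delta_0$ is large. Place a copy of $Y_m$ at every point of $\frac\ell{40}\mathbb Z\cap[-\ell,L]$. The proposition applies to all $\Delta$-separated spikes in $[0,L]$, and the number of samples is $O(mL/\ell)=O(L/\sqrt\Delta)$.

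We next prove the last assertion. Since $|\hat f(\frac12-\frac1{2D})|=2$, we have $\|f\|_A=2$. Use the widths of Lemma 4 and take $\phi=G$. By Lemmas 1(i), 3 and 6, the optimal value of $(\mathcal P_Y)$ is at most $1/2$ whenever $\Gamma_D(x)\le c_0$.

Let $I$ be a component of $E$, and let $n_I$ be the number of samples in it. These samples have $h_y\le|I|/2$, so

$$\mu_I:=\int_I(1+G)=|I|+\frac\pi2\sum_{y\in I}h_y\le2n_I|I|.$$

By the Cauchy–Schwarz inequality, $\sum_I\sqrt{\mu_I}\le\sqrt{2n|E|}\le Cn$. The contribution of $I$ to $\Gamma_D(x)$ is at most $\mu_ID/\operatorname{dist}(x,I\cup(I-D))^2$. Therefore

$$\int_{\mathbb R}\min(1,\Gamma_D(x))\,dx\le\sum_I\big(2|I|+8\sqrt{\mu_ID}\big)\le Cn\sqrt D.$$

Markov's inequality proves the assertion.

For the lower bound on $N(L,\Delta)$, take $D=\lceil\Delta\rceil$. If $D\le L/2$, every $x\in[0,L/2]$ must belong to the exceptional set, so $n\ge cL/\sqrt\Delta$. Otherwise $L/\sqrt\Delta\le2\sqrt L$, and Theorem 1 applies. ∎

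### 4.4 Robustness

As in [1], we normalize the measurement operator to be a contraction. Thus $Mf=(a_yf(y))_{y\in Y}$, with arbitrary weights $a_y$ subject to $\|M\|_{PW\to\ell^2}\le1$. For data $b$ and noise level $\epsilon$, the recovery program is

$$\min\|g\|_A\quad\text{subject to}\quad\|Mg-b\|_2\le\epsilon. \tag{$\mathcal P_Y^\epsilon$}$$

**Definition 2.** A point $x$ is *$\kappa$-robust* if, for every $\epsilon>0$, the program $(\mathcal P_Y^\epsilon)$ with $b=MK_x$ has a solution $g_\epsilon$ with $\|g_\epsilon-K_x\|_2\le\kappa\epsilon$.

This is weaker than an error bound for all noise vectors of norm at most $\epsilon$. The next theorem therefore applies to such bounds as well.

**Theorem 3.** Let $\|M\|\le1$ and $\kappa\ge2$. The $\kappa$-robust points are contained in a set of measure at most $Cn\log^2\kappa$. In particular, if every point of $[0,L]$ is $\kappa$-robust, then $\kappa\ge\exp(c\sqrt{L/n})$.

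*Proof.* Let $x$ be $\kappa$-robust. For any $g\in PW$ and any $\epsilon>\|Mg-MK_x\|_2$,

$$\|g\|_A\ge\|g_\epsilon\|_A\ge\|g_\epsilon\|_2\ge1-\kappa\epsilon.$$

Thus $MK_x$ has length at least one in the norm $v\mapsto\inf\{\|g\|_A+\kappa\|e\|_2:v=Mg+e\}$ on $\mathbb C^n$. The dual norm is $\nu\mapsto\max(\|M^*\nu\|_\infty,\|\nu\|_2/\kappa)$. Since $|a_y|\le\|M\|\le1$, there is an $F=M^*\nu=\sum c_yK_y$ with

$$|F(x)|=\|F\|_\infty=1,\qquad\|F\|_2\le\kappa,\qquad\|(c_y)\|_2\le\kappa.$$

Use the widths of Lemma 4, and put

$$\phi(t)=\mathbf 1_E(t)\Big(\log\kappa+\frac12\sum_y\log\big(1+|t-y|^{-2}\big)\Big).$$

Then $|R_x|\le B_{1/2}e^\phi$ on $\mathbb R\setminus Y$. Off $E$ this is Lemma 3, and on $E$ it follows from the Cauchy–Schwarz inequality. The function $\phi$ does not depend on $x$, and $\int_E(1+\phi)\le Cn\log\kappa$.

Fix $k\ge1$. The points $x'$ for which $x'$ or $x'+k$ is within distance one of $E$ have measure at most $Cn$. By Fubini's theorem, the integral of $\Gamma_k$ over the other points is at most $Cn\log\kappa\,\log(1+k)$. Hence

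$$|\{\Gamma_k>c_0\}|\le Cn\log\kappa\,\log(1+k). \tag{12}$$

By the sampling theorem, $\sum_k|F(x+k)|^2\le\kappa^2$. So $|F(x+k)|<1/2$ for at least half of the integers $1\le k\le\lceil8\kappa^2\rceil$. For each of them, Lemma 6 forces $\Gamma_k(x)>c_0$. Every $\kappa$-robust point therefore lies in at least half of these sets $\{\Gamma_k>c_0\}$. Averaging (12) over $k$ proves the theorem. ∎

**Remark.** We have not determined the best constants in Theorem 2. We also do not prove that the power of the logarithm in Theorem 3 is optimal.
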